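\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newenvironment{pf}{\par\medskip\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{The Non-Strict KYP Lemma,\\ One State at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Megretski's ``stabilizing completion of squares'' version of the
Kalman-Yakubovich-Popov Lemma (stabilizable pair, frequency inequality strict
outside a finite set) is proved by a short linear-algebra induction on the
number of states. One argument covers discrete and continuous time, real
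coefficients, and uniqueness.
\end{abstract}

\subsubsection*{Notation and Terminology}
The notation is that of \cite{Meg}. The unit circle, the imaginary axis and the
open right half plane are written $\TT$, $j\RR$ and $\CC_+$. Complex and real
$n$-by-$m$ matrices form the sets $\CC^{n,m}$ and $\RR^{n,m}$. The conjugate
transpose of $M$ is $M'$, and its entrywise conjugate is $\bar M$. Matrices with
no rows or columns are allowed.

\section{The KYP Lemma}

The subject of this note is Theorem 1.1 of \cite{Meg}, on which the optimal
control and minimax results of that paper rest. It turns a frequency inequality
into a marginally stabilizing solution of the Lur'e equation. The difficulty is
that the inequality may degenerate at some frequencies, while the system need
not be controllable.

Several routes lead to statements of this kind (see \cite{GL} for the history).
The proof in \cite{Meg} goes through optimal control. Parseval's identity and
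Hermite interpolation show that an infimum over $\ell^2$ is finite, a Hilbert
space argument shows that it is quadratic in the initial state, the Bellman
equation gives the square, and a further estimate locates the zeros. The
classical route \cite{Kal,Pop} starts from the spectral factorization theorem,
which has a short proof \cite{Eph}. The factor must then be realized on the
given state space, and the Lur'e equation solved on the uncontrollable modes as
well. A third route builds a maximal neutral subspace from the canonical form
of a structured matrix or pencil \cite{LR,Reis,BV}. The short convexity proofs
\cite{Ran,VMR} produce a matrix inequality, without the rank and stability
properties required here.

The proof below takes a single eigenvector of the usual optimality pencil, uses
it to delete one state, and repeats. Apart from linear algebra it needs two
facts: a non-constant polynomial has a root, and a derivative vanishes at a
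minimum. No signal spaces, factorization theorems, canonical forms or eigenvalue
multiplicities appear. Deflation itself is an old idea, and its sources are
credited in Section~\ref{sec:ack}.

\subsection{Discrete Time}
Matrices $A\in\CC^{n,n}$, $B\in\CC^{n,m}$ and $Q=Q'\in\CC^{n+m,n+m}$ determine
\begin{equation}\label{Pi}
\sigma(x,u)=\mat{x\\u}'Q\mat{x\\u},\qquad
\Pi(z)=\mat{(zI-A)^{-1}B\\I}'Q\mat{(zI-A)^{-1}B\\I},
\end{equation}
where $z$ is not an eigenvalue of $A$.

\subsubsection{Stabilizing Completion of Squares}
The main theorem is \cite[Theorem 1.1]{Meg}, with uniqueness added.

\begin{thm}\label{thm:dt}
Suppose that, for some $K\in\CC^{m,n}$, all eigenvalues of $A+BK$ lie in the
open unit disk. Then (a) and (b) are equivalent:
\begin{itemize}
\item[(a)] some $P=P'\in\CC^{n,n}$, $C\in\CC^{m,n}$, $D\in\CC^{m,m}$ satisfy
\begin{gather}
\sigma(x,u)+x'Px-(Ax+Bu)'P(Ax+Bu)=|Cx+Du|^2\quad\forall\ x,u,\label{dt1}\\
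\det\mat{\lambda A-I&\lambda B\\C&D}\ne0\quad\forall\ |\lambda|<1;\label{dt2}
\end{gather}
\item[(b)] $\Pi(z)>0$ for all but finitely many $z\in\TT$.
\end{itemize}
The matrix $P$ in (a) is unique. If $A,B,Q$ are real, then $P$ is real and $C,D$
can be taken real.
\end{thm}

All proofs are in the Appendix. The proof of Theorem~\ref{thm:dt} consists of
Section~\ref{sec:pencil} and the substitution in Section~\ref{sec:dtproof}.

\subsubsection{Application: Non-Strict Matrix Inequalities}
The usual non-strict lemma for controllable pairs \cite[Theorem 1.4]{Meg} is a
limiting case.

\begin{thm}\label{thm:lmi}
For a controllable pair $(A,B)$, (a) and (b) are equivalent:
\begin{itemize}
\item[(a)] the left side of \eqref{dt1} is positive semidefinite for some $P=P'$;
\item[(b)] $\sigma(x,u)\ge0$ whenever $zx=Ax+Bu$ with $z\in\TT$.
\end{itemize}
If $A,B,Q$ are real, $P$ can be taken real.
\end{thm}

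\subsection{Continuous Time}
The same induction gives \cite[Theorem 1.5]{Meg}.

\begin{thm}\label{thm:ct}
Suppose that, for some $K\in\CC^{m,n}$, all eigenvalues of $A+BK$ have negative
real part. Then (a) and (b) are equivalent:
\begin{itemize}
\item[(a)] some $P=P'\in\CC^{n,n}$, $C\in\CC^{m,n}$, $D\in\CC^{m,m}$ satisfy
\begin{gather}
\sigma(x,u)-2\re[x'P(Ax+Bu)]=|Cx+Du|^2\quad\forall\ x,u,\label{ct1}\\
\det\mat{A-sI&B\\C&D}\ne0\quad\forall\ s\in\CC_+;\label{ct2}
\end{gather}
\item[(b)] $\Pi(s)>0$ for all but finitely many $s\in j\RR$.
\end{itemize}
The matrix $P$ in (a) is unique. If $A,B,Q$ are real, then $P$ is real and $C,D$
can be taken real.
\end{thm}

\section{The Minimax Theorem}

For completeness we also derive the minimax theorem
\cite[Theorems 2.1 and 2.3]{Meg}. The gain here comes from the new proof of the
KYP step. The rest is a condensed form of Megretski's argument.

Let $A$, $B=[B_1\ B_2]$ and $Q=Q'$ be real, where $B_1$ has $k$ columns, $B_2$ has
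$q$ columns, and the eigenvalues of $A$ lie in the open unit disk. Split $\Pi$
into blocks $\Pi_{il}$ accordingly. For $a\in\RR^n$ and real square summable
sequences $v\in\ell^2_k$, $w\in\ell^2_q$, put
\[
g(v,w)=\sum_{t=0}^\infty\sigma(x(t),v(t),w(t)),
\]
where $x(t+1)=Ax(t)+B_1v(t)+B_2w(t)$ and $x(0)=a$. In the continuous time setup,
$A$ is a Hurwitz matrix, $v,w$ are square integrable on $[0,\infty)$, the state
obeys $\dot x=Ax+B_1v+B_2w$, and the sum becomes an integral.

\begin{thm}\label{thm:mm}
Suppose that, for some $\epsilon>0$ and $z_0\in\TT$,
\begin{equation}\label{mm}
\mat{\Pi_{11}&\epsilon\Pi_{12}\\ \epsilon\Pi_{21}&-\Pi_{22}}\ge0\ \text{ on }\TT,
\qquad \Pi_{11}(z_0)>0,\qquad \Pi_{22}(z_0)<0.
\end{equation}
Then, for each $a$, the functions $v\mapsto\sup_wg(v,w)$ and
$w\mapsto\inf_vg(v,w)$ are finite and norm continuous, and
\[
\inf_v\sup_wg(v,w)=\sup_w\inf_vg(v,w).
\]
The same holds in the continuous time setup, with $j\RR$ in place of $\TT$.
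\end{thm}

\section{Appendix}
We first prove the main theorem in a notation that survives the removal of a
state, and then read off the statements above.

\subsection{Completion of Squares for a Pencil}\label{sec:pencil}
Let $E,F\in\CC^{n,n+m}$ and $Q=Q'\in\CC^{n+m,n+m}$. The case to keep in mind is
$E=[I\ \ 0]$, $F=[A\ \ B]$. Write
\[
Q_P=Q+E'PE-F'PF,\qquad \cL(\zeta)=\ker(\zeta E-F).
\]
For $\zeta\in\TT$, the forms given by $Q$ and $Q_P$ agree on $\cL(\zeta)$.
Stabilizability and the frequency condition now read
\begin{itemize}
\item[(S)] $E-\lambda F$ has rank $n$ whenever $|\lambda|\le1$;
\item[(F)] $Q$ is positive definite on $\cL(\zeta)$ for all but finitely many
$\zeta\in\TT$.
\end{itemize}
Call a pair $P=P'\in\CC^{n,n}$, $G\in\CC^{m,n+m}$ a {\sl solution} if
\begin{equation}\label{sol}
Q_P=G'G,\qquad \det\mat{E-\lambda F\\G}\ne0\quad\forall\ |\lambda|<1.
\end{equation}

\begin{thm}\label{thm:pencil}
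Under (S), a solution exists if and only if (F) holds. All solutions have the
same $P$. If $E,F,Q$ are real, then $P$ is real and $G$ can be taken real.
\end{thm}

\subsubsection{Theorem~\ref{thm:pencil}, Necessity of (F)}
For a solution, the determinant in \eqref{sol} is a non-zero polynomial in
$\lambda$. So for all but finitely many $\zeta\in\TT$ the matrix $G$ is injective
on $\ker(E-\bar\zeta F)=\cL(\zeta)$. On this subspace $v'Qv=v'Q_Pv=|Gv|^2$.

\subsubsection{Finding a State to Remove}

\begin{lem}\label{lem}
If $n\ge1$ and (S), (F) hold, there are $z\in\CC$, $w\in\CC^{n+m}$ and $P_0=P_0'$
such that
\[
|z|\le1,\qquad Ew\ne0,\qquad Fw=zEw,\qquad Q_{P_0}w=0.
\]
\end{lem}

\begin{pf}
Consider the polynomial $d(z)=\det M(z)$, where
\[
M(z)=\mat{Q&E'-zF'\\zE-F&0}.
\]
Multiplying the last $n$ rows and the last $n$ columns of $M(1/\bar z)'$ by $z$
gives $M(z)$, so $d(z)=z^{2n}\,\overline{d(1/\bar z)}$. Hence $d$ is not a
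non-zero constant, and its non-zero roots are symmetric about $\TT$. It therefore
has a root $z$ with $|z|\le1$. Take $(w,p)\ne0$ in $\ker M(z)$ and put $x=Ew$, so
that
\begin{equation}\label{eig}
Fw=zx,\qquad Qw+(E-\bar zF)'p=0.
\end{equation}
Multiplying the second equation by $v'$ gives
\begin{equation}\label{pair}
v'Qw=-(1-z\bar\zeta)\,(Ev)'p\qquad\forall\ \zeta\in\CC,\ v\in\cL(\zeta).
\end{equation}
In particular, $w'Qw=-(1-|z|^2)\,x'p$.

\smallskip
{\sl The vector $x$ is not zero.} Otherwise $Ew=Fw=0$, so $w$ lies in every
$\cL(\zeta)$, and $w'Qw=0$. Then $w=0$ by (F), and $p=0$ by \eqref{eig} and (S),
a contradiction.

\smallskip
{\sl The number $x'p$ is real.} For $|z|<1$ this follows from the formula for
$w'Qw$. Let $|z|=1$. Then $w'Qw=0$, and $zE-F$ has a right inverse $R$ by (S).
For $\zeta=ze^{j\theta}$ with small real $\theta\ne0$, the vector
\[
v=w-(\zeta-z)R\,[(\zeta E-F)R]^{-1}x=w+O(\theta)
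\]
lies in $\cL(\zeta)$, because $(\zeta E-F)w=(\zeta-z)x$. By (F) and \eqref{pair},
\[
0\le v'Qv=2\re(v'Qw)+(v-w)'Q(v-w)=2\theta\im(x'p)+O(\theta^2).
\]
Since $\theta$ can have either sign, $\im(x'p)=0$.

\smallskip
Scale $(w,p)$ so that $|x|=1$, and set $P_0=px'+xp'-(x'p)\,xx'$. This matrix is
Hermitian and $P_0x=p$. By \eqref{eig}, $Q_{P_0}w=Qw+E'p-zF'p=0$.
\end{pf}

\subsubsection{Theorem~\ref{thm:pencil}, Existence}
Assume (S) and (F), and use induction on $n$ with $m$ fixed. If $n=0$, then
$\cL(\zeta)=\CC^m$, condition (F) says that $Q>0$, and $G=Q^{1/2}$ will do.

Let $n\ge1$, take $z,w,P_0$ from Lemma~\ref{lem}, and put $x=Ew$. Replacing $Q$
by $Q_{P_0}$ preserves (F) and only shifts the unknown $P$ by $P_0$. So we may
assume that $Qw=0$. The problem is also invariant under changes of basis in
$\CC^{n+m}$ and $\CC^n$, with $Q$ and $P$ transformed as Hermitian forms. In
bases whose first vectors are $w$ and $x$,
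\[
E=\mat{1&*\\0&E_1},\qquad F=\mat{z&*\\0&F_1},\qquad Q=\mat{0&0\\0&Q_1}.
\]

The triple $(E_1,F_1,Q_1)$ has $n-1$ states. It satisfies (S), since
$[0\ \ E_1-\lambda F_1]$ consists of rows of $E-\lambda F$. It also satisfies
(F). Indeed, for $\zeta\ne z$ the corner entry $\zeta-z$ of $\zeta E-F$ is
non-zero, so every $v_1\in\ker(\zeta E_1-F_1)$ extends to some
$v=(t,v_1)\in\cL(\zeta)$, and $v_1'Q_1v_1=v'Qv$.

For pairs of the form
\begin{equation}\label{lift}
P=\mat{0&0\\0&P_1},\qquad G=\mat{0&G_1}
\end{equation}
we have
\begin{gather*}
Q_P-G'G=\mat{0&0\\0&Q_1+E_1'P_1E_1-F_1'P_1F_1-G_1'G_1},\\
\det\mat{E-\lambda F\\G}=(1-\lambda z)\det\mat{E_1-\lambda F_1\\G_1}.
\end{gather*}
As $|z|\le1$, the factor $1-\lambda z$ does not vanish for $|\lambda|<1$. Thus
\eqref{lift} is a solution exactly when $(P_1,G_1)$ is a solution for the smaller
triple. The induction hypothesis supplies one.

\subsubsection{Theorem~\ref{thm:pencil}, Uniqueness and Real Coefficients}
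Uniqueness of $P$ follows by the same induction once we know that every solution
has the form \eqref{lift}, that is, $Px=0$ and $Gw=0$. Since $Qw=0$, applying
$Q_P=G'G$ to $w$ gives
\[
(E-\bar zF)'Px=G'Gw.
\]
If $|z|<1$, the determinant condition at $\lambda=\bar z$ forces $Px=0$ and
$Gw=0$. If $|z|=1$, multiplying by $w'$ gives $|Gw|^2=(1-|z|^2)x'Px=0$, and then
$Px=0$ by (S).

Now let the original $E,F,Q$ be real. If $(P,G)$ is a solution, so is
$(\bar P,\bar G)$, and hence $P=\bar P$. The matrix $Q_P$ is then real and
positive semidefinite of rank $m$, so $Q_P=H'H$ with $H\in\RR^{m,n+m}$. The
determinant condition says that $\ker(E-\lambda F)\cap\ker G=\{0\}$. Since
$\ker H=\ker Q_P=\ker G$, the pair $(P,H)$ is a solution.
Theorem~\ref{thm:pencil} is proved.

\subsection{Proofs of the KYP Statements}

\subsubsection{Proof of Theorem~\ref{thm:dt}}\label{sec:dtproof}
Apply Theorem~\ref{thm:pencil} with $E=[I\ \ 0]$, $F=[A\ \ B]$, $G=[C\ \ D]$.
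Condition (S) holds because
\[
(E-\lambda F)\mat{I\\K}=I-\lambda(A+BK)
\]
is invertible for $|\lambda|\le1$. When $\zeta$ is not an eigenvalue of $A$, the
space $\cL(\zeta)$ consists of the vectors $((\zeta I-A)^{-1}Bu,u)$, so (F) is
(b). Finally, \eqref{sol} is \eqref{dt1} together with \eqref{dt2}.

\subsubsection{Proof of Theorem~\ref{thm:lmi}}
Keep the same $E,F$. Condition (a) implies (b) because $Q$ and $Q_P$ agree on
$\cL(z)$ for $z\in\TT$. Conversely, controllability gives (S), and (b) gives (F)
for $Q+\delta I$ with $0<\delta\le1$. So there are matrices $P_\delta$, real for
real data, with $Q_{P_\delta}+\delta I\ge0$. Given $a\in\CC^n$, sum this
inequality along a fixed finite trajectory from $a$ to $0$, and along one from
$0$ to $a$. The sums telescope and bound $a'P_\delta a$ from below and from
above, uniformly in $\delta$. By polarization $P_\delta$ is bounded, and any
limit point as $\delta\to0$ satisfies (a).

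\subsubsection{Proof of Theorem~\ref{thm:ct}}
Apply Theorem~\ref{thm:pencil} with
\[
E=\tfrac1{\sqrt2}\mat{I-A&-B},\qquad F=\tfrac1{\sqrt2}\mat{I+A&B},\qquad
G=\mat{C&D}.
\]
Then $Q_P=G'G$ is \eqref{ct1}. The matrix $E+F=\sqrt2\,[I\ \ 0]$ has rank $n$, and
for $\lambda\ne-1$
\[
E-\lambda F=-\frac{1+\lambda}{\sqrt2}\mat{A-sI&B},\qquad
s=\frac{1-\lambda}{1+\lambda}.
\]
The map $\lambda\mapsto s$ takes the open unit disk onto $\CC_+$, and
$\TT\setminus\{-1\}$ onto $j\RR$, bijectively. Hence stabilizability gives (S),
condition (F) is (b), and the determinant condition in \eqref{sol} is
\eqref{ct2}.

\subsection{Proof of the Minimax Theorem}
Separate $g$ by degree:
\[
g(v,w)=\alpha(v)+2b(v,w)-\beta(w)+2f(v)+2h(w)+g(0,0).
\]
Here $f,h$ are linear and, by Parseval's identity,
\[
\alpha(v)=\int_\TT\hat v'\Pi_{11}\hat v,\qquad
\beta(w)=-\int_\TT\hat w'\Pi_{22}\hat w,\qquad
b(v,w)=\re\int_\TT\hat v'\Pi_{12}\hat w,
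\]
with $\hat v(z)=\sum v(t)z^{-t}$ and normalized arc length. On $\TT$, the
determinants of $\Pi_{11}$ and $\Pi_{22}$ are rational functions that do not
vanish at $z_0$. So \eqref{mm} gives $\Pi_{11}>0$ and $\Pi_{22}<0$ outside a
finite set, and $\alpha,\beta$ are positive definite. It also gives
$\alpha(v)+2\epsilon b(v,w)+\beta(w)\ge0$ for all $v,w$, and hence
$b^2\le\epsilon^{-2}\alpha\beta$.

Apply Theorem~\ref{thm:dt} to $(A,B_1)$ and $\sigma(x,v,0)$. Summing \eqref{dt1}
over time gives $g(v,0)\ge-a'Pa$ for all $v$. Minimizing over the multiples of
$v$ shows that $f^2\le c\,\alpha$ for a constant $c$. In the same way, $(A,B_2)$
and $-\sigma(x,0,w)$ give $h^2\le c\,\beta$ for some $c$.

Thus $g$ extends continuously to $V\times W$, where $V,W$ are the Hilbert space
completions of $\ell^2_k,\ell^2_q$ in the norms $\alpha^{1/2},\beta^{1/2}$. A point
$(v_0,w_0)$ is stationary for $g$ when
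\[
\langle v_0,v\rangle_V+\langle w_0,w\rangle_W+b(v,w_0)-b(v_0,w)=h(w)-f(v)
\qquad\forall\ v,w.
\]
The left side is a bounded bilinear form on $V\times W$, equal to the squared
norm on the diagonal. By the Lax-Milgram lemma (a bounded coercive bilinear form
on a Hilbert space represents every bounded linear functional), such a point
exists. With $\gamma=g(v_0,w_0)$ we have
$g(v_0+v,w_0+w)=\gamma+\alpha(v)+2b(v,w)-\beta(w)$, and therefore
\[
\gamma-(1+\epsilon^{-2})\,\beta(w-w_0)\ \le\ g(v,w)\ \le\
\gamma+(1+\epsilon^{-2})\,\alpha(v-v_0).
\]
Since $\ell^2_k,\ell^2_q$ are dense in $V,W$, it follows that
$\inf_v\sup_wg\le\gamma\le\sup_w\inf_vg$ on the original spaces. The inequality
$\inf\sup\ge\sup\inf$ always holds, so the two are equal.

The function $v\mapsto\sup_wg(v,w)$ is convex. As $\Pi$ is bounded on $\TT$, the
upper estimate shows that it is finite and bounded above on bounded subsets of
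$\ell^2_k$. It is therefore continuous. The lower estimate does the same for
$\inf_vg$.

In continuous time, use the Fourier transform on $j\RR$, and integrate
\eqref{ct1} from Theorem~\ref{thm:ct} to get $g(v,0)\ge-a'Pa$. The other steps
are unchanged.

\section{Acknowledgements}\label{sec:ack}
The formulations in Sections 1 and 2 are Megretski's \cite{Meg}, and uniqueness
of marginally stabilizing solutions is familiar from Riccati theory \cite{LR}.
The matrix $M(z)$ is the standard extended symplectic pencil (see \cite{BV}).
The Cayley transform is classical, as are the trajectory bounds used for
Theorem~\ref{thm:lmi} \cite{Wil}.

The closest earlier ideas are the inductive deflation of Hamiltonian matrices by
Paige and Van Loan \cite{PVL}, and the state space treatment of imaginary axis
zeros by Clements and Glover \cite{CG} and by Clements, Anderson, Laub and Matson
\cite{CALM}. Related reductions are symmetric factor extraction \cite{Cal}, order
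reduction for Riccati equations \cite{NF}, and Yakubovich's original
single-input proof \cite{Yak}, which I recall as an induction on the dimension.
The descriptions of \cite{PVL,CG,CALM,Cal,Yak} are from memory. What this note
contributes is the particular induction of Section~\ref{sec:pencil}, in which a
first derivative test on one eigenvector replaces the analysis of the boundary
spectrum.

\end{document}
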